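# Dimension and the existence of pure-strategy equilibria in analytic Bayesian games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian games with Euclidean types, boxes of actions and real-analytic payoffs, without assuming that any part of a type is payoff irrelevant. For independent uniform types and private values, we determine exactly which dimensions guarantee a pure-strategy equilibrium: each player must have a one-dimensional action and a type of dimension at least two. With two-dimensional actions, no number of type coordinates suffices; the counterexample comes from a Nikodym set. The existence result extends to correlation and interdependence of finite rank, provided that no player can be made completely indifferent. In analytic games of finite rank, an equilibrium in which almost every type has finitely many best responses can be purified whenever types have higher dimension than actions. We give applications to Cournot competition with analytic primitives and to all-pay auctions whose multidimensional, conditionally independent types have generic analytic densities.

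**Keywords:** Bayesian game; Multidimensional types; Analytic payoffs; Pure-strategy equilibrium; Purification; Nikodym set

## 1 Introduction

Applied models of incomplete information usually have a concrete form. A firm or a bidder observes a few real numbers drawn from a density, chooses a quantity or a bid, and receives a payoff given by a formula. Typically every number she observes affects her payoff or her beliefs.

When payoffs are continuous, such games have behavioral-strategy equilibria (Milgrom and Weber, 1985; Balder, 1988). Pure-strategy equilibria are harder to obtain. Khan, Rath and Sun (1999) showed that they can fail to exist with independent uniform types and intervals of actions. General existence theorems have therefore given the players more information than their payoffs use. This leaves a basic question open. Can ordinary Euclidean types guarantee a pure-strategy equilibrium when all information is payoff relevant and there is no concavity or monotonicity?

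We answer this question for real-analytic payoffs. Let player $i$ have a $d_i$-dimensional type and a $k_i$-dimensional action. Theorem 2 shows that all analytic games with independent uniform types and private values have pure-strategy equilibria if and only if
$$k_i=1\quad\text{and}\quad d_i\ge 2\qquad\text{for every } i.$$
Thus a second type coordinate removes the classical obstruction for scalar actions, even when that coordinate is payoff relevant. For two-dimensional actions, no finite number of coordinates does.

The positive part holds more generally. We adapt from He, Sun, Sun and Zeng (2021) the idea of decomposing density-weighted payoffs into finitely many products. Theorem 1 gives existence in decomposable analytic games with the dimensions above, if the decomposition has one term or no player can be made completely indifferent. Decomposable games include those whose types are independent conditional on a finite common state.

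Theorem 3 treats vector actions in the same class. It purifies any equilibrium with finite best-response sets when $d_i>k_i$, and this inequality is sharp. Theorem 4 allows discontinuities in a scalar action, under finite-rank and nondegeneracy conditions on interim payoffs.

Two geometric facts drive the results. The first is that two analytic best-response branches with $k_i<d_i$ can always exchange probability without changing either of their action distributions. This can be done within any set of types of positive measure, and under finitely many analytic weights at once. The second is that, after discarding a null set of polynomials of a given degree, the graph of each remaining polynomial contains a point that lies on none of the others. A planar action can therefore be forced to identify a type of any dimension.

A large literature obtains exact purification from additional information. It uses Loeb spaces (Khan and Sun, 1999), saturated spaces (Podczeck, 2009; Khan and Zhang, 2014; Greinecker and Podczeck, 2015), or types that are nowhere equivalent to their payoff-relevant part (He and Sun, 2014). None of these conditions holds for a Euclidean type that is entirely payoff relevant. He and Sun (2019) allow general dependence on one's own type, but with finitely many actions. Hosoya and Yu (2021) allow Euclidean types and compact action sets, but obtain approximate equilibria. The closest paper, He, Sun, Sun and Zeng (2021), asserts exact existence under a decomposability condition with no restriction on dimension. Example 1 shows that this assertion is incorrect as stated.

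A second approach uses order structure (Athey, 2001; McAdams, 2003; Reny, 2011). It yields monotone equilibria under single-crossing or related conditions, which we do not impose.

Section 2 presents the model and Section 3 the conditions. Section 4 concerns existence, and Section 5 purification and discontinuous games. Section 6 contains the proofs and credits the mathematical techniques used.

## 2 General Bayesian games

**Players.** The players are $i=1,\dots,n$, with $n\ge2$.

**Types.** Player $i$ observes $t_i=(s_i,z_i)\in T_i=S_i\times Z_i$. Here $S_i$ is a Polish space, possibly a single point, and $Z_i\subseteq\mathbb R^{d_i}$ is open and connected. Let $\lambda_i$ be a probability measure on $T_i$ under which $z_i$ has a Lebesgue density conditional on $s_i$. The common prior has a density $q$ with respect to $\otimes_i\lambda_i$. The $\lambda_i$ need not be its marginals.

**Actions.** The action set $A_i\subset\mathbb R^{k_i}$ is a product of nondegenerate compact intervals, and $A=\prod_iA_i$.

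**Payoffs.** The payoff $u_i(a,t)$ is Borel measurable. The density-weighted payoff $w_i=u_iq$ is *integrably bounded*: $|w_i(a,t)|$ is at most a $\otimes_\ell\lambda_\ell$-integrable function of $t$.

**Strategies.** A behavioral strategy $g_i$ is a transition probability from $T_i$ to $A_i$. A pure strategy is a Borel map $f_i:T_i\to A_i$.

**Equilibria.** Given a profile $g$, the interim payoff and the best-response set are
$$V_i^g(t_i,a_i)=\int_{T_{-i}}\int_{A_{-i}}w_i(a,t)\prod_{\ell\ne i}g_\ell(t_\ell;da_\ell)\,\lambda_{-i}(dt_{-i}),\qquad B_i^g(t_i)=\operatorname*{arg\,max}_{a_i\in A_i}V_i^g(t_i,a_i).$$
The profile is an equilibrium if each $g_i(t_i)$ is concentrated on $B_i^g(t_i)$ for $\lambda_i$-almost every $t_i$. By measurable selection, this is equivalent to ex ante optimality.

## 3 Decomposable analytic games

**Definition 1.** A game is *decomposable*, with $J$ terms, if there are nonnegative $\lambda_\ell$-integrable functions $\rho_\ell^j$ such that, for every $i$,
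$$w_i(a,t)=\sum_{j=1}^J w_i^j(a,t_i,s_{-i})\prod_{\ell\ne i}\rho_\ell^j(t_\ell),$$
where each summand is Borel and integrably bounded.

A player's own type and the components $s_{-i}$ may enter arbitrarily. Only the dependence on $z_{-i}$ has finite rank. Games with independent types and private values are decomposable with $J=1$.

Put $\rho_i^0=1$. For $0\le j\le J$, let $\mu_i^j(g_i)$ be the measure on $S_i\times A_i$ induced by $\rho_i^j(t_i)\lambda_i(dt_i)g_i(t_i;da_i)$. By Fubini's theorem, for almost every $t_i$ and all $a_i$,
$$V_i^g(t_i,a_i)=\sum_{j=1}^J\int w_i^j(a,t_i,s_{-i})\;d\bigotimes_{\ell\ne i}\mu_\ell^j(g_\ell).\tag{1}$$

**Definition 2.** A game is *analytic* if the following holds for each $i$ and $s_i$. Every point of $Z_i\times A_i$ has a complex neighborhood to which $(z_i,a_i)\mapsto w_i(a,t)$ extends holomorphically for all $(a_{-i},t_{-i})$, with modulus bounded by an integrable function of $t_{-i}$. For a decomposable game we also require each $\rho_i^j(s_i,\cdot)$ to be real-analytic.

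In an analytic game, $V_i^g(s_i,\cdot,\cdot)$ is real-analytic for every profile $g$. Only measurability is required in $s_i$.

These conditions alone do not give existence. The following is an analytic variant of the example of Khan, Rath and Sun (1999).

**Example 1.** Two players have independent uniform types in $(0,1)$ and actions in $[-1,1]$. Let
$$u_1=-(a_1^2-t_1)^2-\sin(a_1a_2),\qquad u_2=\sin(a_1a_2).$$

**Claim 1.** *This game has no pure-strategy equilibrium.*

Both payoffs are combinations of $1,t_1,t_1^2$ with coefficients that depend only on actions. The game therefore has "decomposable coarser payoff-relevant information" in the sense of He, Sun, Sun and Zeng (2021): take $J=3$, and let their $\mathcal F_i$ be generated by the odd binary digits of $t_i$. Hence Theorem 1 of that paper, in its June 2021 version, fails. Its proof treats best responses as $\mathcal F_i$-measurable, although they also depend on the factors $\rho_i^j(t_i)$.

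## 4 The existence result

### 4.1 Existence of pure-strategy equilibria

Say that player $i$ is *never completely indifferent* if, for every profile $g$ and almost every $s_i$, there is some $z_i$ for which $V_i^g(s_i,z_i,\cdot)$ is not constant.

**Theorem 1.** *Consider a decomposable analytic game whose payoffs are continuous in $a$, with $k_i=1$ and $d_i\ge2$ for all $i$. If $J=1$, or if every player is never completely indifferent, then the game has a pure-strategy equilibrium.*

No part of the type has to be spare. For instance, the payoff $-(a-x)^2(a-1-y)^2$ at type $(x,y)\in(0,1)^2$ is allowed, although its set of maximizers on $[0,2]$ reveals the whole type.

The dimension restrictions are necessary even in the simplest class of games. Fix positive integers $d=(d_i)$ and $k=(k_i)$. Let $\Gamma(d,k)$ consist of the games in which types are independent and uniform on the cubes $(0,1)^{d_i}$, and each payoff $u_i(a,t_i)$ is real-analytic on a neighborhood of $A\times[0,1]^{d_i}$.

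**Theorem 2.** *Every game in $\Gamma(d,k)$ has a pure-strategy equilibrium if and only if $k_i=1$ and $d_i\ge2$ for every $i$.*

The structural hypotheses of Theorem 1 are needed as well.

**Proposition 1.** *For two players with scalar actions and any $d_1=d_2\ge2$, Theorem 1 becomes false under each of the following changes:*

1. *analytic payoffs are replaced by $C^\infty$ payoffs, even with independent types and private values;*
2. *decomposability is dropped;*
3. *complete indifference is allowed for arbitrary $J$.*

We next specialize to conditionally independent types.

- An unobserved state $j\in\{1,\dots,J\}$ has probability $\tau^j>0$.
- Each $S_i$ is a point or a compact box, each $Z_i$ is a bounded open box, and $\lambda_i$ is uniform.
- Given $j$, types are independent, with positive densities $q_i^j$ that are real-analytic in $z_i$.
- The payoff $u_i^j(a,t_i,s_{-i})$ in state $j$ is real-analytic near the closure of its domain.

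Then $w_i=\sum_j\tau^ju_i^j\prod_\ell q_\ell^j$, so the game is decomposable and analytic. A strictly dominated action rules out complete indifference, and Theorem 1 gives the following.

**Corollary 1.** *In this model, suppose that $k_i=1$ and $d_i\ge2$ for all $i$. If for each $i$ and $s_i$ some type $(s_i,z_i)$ has a strictly dominated action, then a pure-strategy equilibrium exists.*

### 4.2 A Cournot game

Firm $i$ observes $z_i$ in a bounded open box of dimension at least two and chooses an output $a_i\in[0,\bar a_i]$. Given one of finitely many demand states $j$, signals are independent with positive analytic densities. Profit is
$$a_iP^j(a_1+\dots+a_n)-C_i(a_i,z_i),$$
where $P^j$ and $C_i$ are analytic near the closures of their domains and $C_i(0,\cdot)=0$. Suppose that each firm has a type for which producing at capacity always yields a loss.

By Corollary 1, this game has a pure-strategy equilibrium. Profits need not be quasiconcave, and every coordinate of $z_i$ may move both costs and beliefs.

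## 5 Purification

### 5.1 A purification result

**Definition 3.** In a decomposable game, a pure profile $f$ is a *purification* of $g$ if, for every $i$:

1. $\mu_i^j(f_i)=\mu_i^j(g_i)$ for $j=0,\dots,J$;
2. $f_i(t_i)$ is an atom of $g_i(t_i)$ for almost every $t_i$.

By (1), a purification preserves the interim payoff of every action at almost every type. A purification of an equilibrium is therefore an equilibrium with the same payoffs. With conditionally independent types, it also preserves the distribution of actions in each state.

**Theorem 3.** *Let $g$ be an equilibrium of a decomposable analytic game. Suppose that for each $i$ and almost every $t_i$, either $g_i(t_i)$ is a point mass, or $d_i>k_i$ and $B_i^g(t_i)$ is finite. Then $g$ has a purification.*

*The inequality is sharp. Whenever $d_1\le k_1$, some game in $\Gamma(d,k)$ has no pure-strategy equilibrium, but has an equilibrium in which only player 1 randomizes and each of her types has exactly two best responses.*

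### 5.2 Discontinuous Bayesian games

In auctions, interim payoffs depend on endogenous bid distributions and need not be analytic in the bid. Bounded variation is enough under a condition on the type dependence.

Call a tuple $\theta=(\theta_1,\dots,\theta_L)$ of analytic functions on $Z_i$ *nondegenerate* if, for every $c\in\mathbb R^L\setminus\{0\}$, the set on which $c\cdot\theta$ and its gradient both vanish contains no hypersurface.

**Theorem 4.** *Let $g$ be an equilibrium of a decomposable game with $k_i=1$ and $d_i\ge2$ for all $i$. Suppose that for each $i$ and $s_i$ one can write*
$$V_i^g(s_i,z,a)=y(a)\cdot\theta(z),$$
*where $\theta$ is nondegenerate and $y:A_i\to\mathbb R^L$ is one-to-one and of bounded variation. Then $g$ has a purification.*

**Example 2.** Consider an all-pay auction with bids in $[0,1]$ and uniform tie-breaking. Bidder $i$'s type lies in a bounded open box $Z_i$ of dimension at least two. Its first coordinate $v$ is her value and lies in $[\underline v,\bar v]\subset(0,1)$. A state $j\in\{1,\dots,J\}$ is drawn with probability $\tau^j>0$. Given $j$, types are independent, with analytic densities $q_i^j$ bounded away from zero. Put
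$$\theta_i=\Big(vq_i^1,\dots,vq_i^J,\ \sum_j\tau^jq_i^j\Big).$$

**Claim 2.** *If every $\theta_i$ is nondegenerate, then the auction has a pure-strategy equilibrium, and every equilibrium has a purification. For any such densities, $\theta_i$ becomes nondegenerate after adding to $(q_i^1,\dots,q_i^J)$ Lebesgue-almost any sufficiently small $J$-tuple of polynomials with degree at most $2J+4$ and integral zero, whether or not it was nondegenerate before.*

Neither symmetry nor affiliation is assumed.

## 6 Appendix

We write $|E|$ for Lebesgue measure and drop the player index when one player is fixed.

### 6.1 Technical preparations

We use two published results.

**(E)** A game as in Section 2 whose payoffs are continuous in $a$ has a behavioral-strategy equilibrium. The same holds for any compact metric action sets (Milgrom and Weber, 1985; Balder, 1988).

**(C)** Call a set *definable* if it is obtained by finitely many products, Boolean operations and coordinate projections from sets $\{h\ge0\}$. Here $h$ is a polynomial, or the restriction to a compact box of a function analytic near that box. Every definable subset of $\mathbb R^p\times\mathbb R^q$ is a finite union of *cells*. After a permutation of the last $q$ coordinates, a cell is the graph of an analytic map on an analytic submanifold of $\mathbb R^p\times\mathbb R^e$ whose nonempty fibers over $\mathbb R^p$ are open in $\mathbb R^e$, where $0\le e\le q$ (Denef and van den Dries, 1988; van den Dries and Miller, 1994).

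Fix weights $\rho^0,\dots,\rho^J$ and maps $\alpha,\beta$ on a set $E\subset\mathbb R^d$. We say that $(\alpha,\beta)$ *spans* $E$ if every monomial in $z$ is the pointwise limit on $E$ of a sequence of functions
$$\sum_{j=0}^J\rho^j(z)\big[\varphi_j(\alpha(z))+\psi_j(\beta(z))\big],\qquad \varphi_j,\psi_j\text{ bounded and Borel}.\tag{2}$$
This property passes to subsets of $E$.

The first lemma follows Lindenstrauss's (1966) extreme-point proof of Lyapunov's theorem.

**Lemma 1.** *Let $g$ be a strategy of one player that is purely atomic on a Borel set $T'$ of full measure. Suppose that the following holds for every $s$ and every bounded Borel set $E$ with $|E|>0$ and $\{s\}\times E\subseteq T'$. No two Borel maps that select distinct atoms of $g(s,z)$ at each $z\in E$ span $E$ with the weights $\rho^j(s,\cdot)$. Then some pure strategy $f$ satisfies both conditions of Definition 3.*

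*Proof.* By the Lusin–Novikov theorem, write $g(t)=\sum_mp_m(t)\delta_{\alpha_m(t)}$ on $T'$, where $p_m$ and $\alpha_m$ are Borel and the atoms of positive weight are distinct. Consider the sequences $(\pi_m)$ in $L^\infty(\lambda)$ such that $0\le\pi_m\le\mathbf 1_{\{p_m>0\}}$, $\sum_m\pi_m\le1$, and
$$\int(\pi_m-p_m)\,\rho^j\,\varphi(s,\alpha_m)\,d\lambda=0$$
for all $m$, all $0\le j\le J$ and all bounded Borel $\varphi$. They form a nonempty convex set, compact in the product of the weak\* topologies. Taking $j=0$ and $\varphi=1$ shows that $\sum_m\pi_m=1$ almost everywhere.

Let $(\pi_m)$ be an extreme point. If it takes only the values $0$ and $1$, set $f=\alpha_m$ on $\{\pi_m=1\}$, and we are done.

Otherwise there are $m\ne m'$, $\delta>0$ and a set $D\subseteq T'$ of positive measure on which $z$ is bounded and $\pi_m,\pi_{m'}\in[\delta,1-\delta]$. Let $\mathcal S\subseteq L^1(D,\lambda)$ be the space of functions
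$$\sum_j\rho^j\big[\varphi_j(s,\alpha_m)+\psi_j(s,\alpha_{m'})\big].$$

Suppose $\mathcal S$ were dense. After removing a null set from $D$, each monomial in $z$ would be a pointwise limit of elements of $\mathcal S$. Some $s$-section of the remaining set has positive Lebesgue measure, and $(\alpha_m,\alpha_{m'})$ would span it. This is excluded.

By the Hahn–Banach theorem, some nonzero $h\in L^\infty(D)$ with $|h|\le\delta$ therefore annihilates $\mathcal S$. Replacing $(\pi_m,\pi_{m'})$ by $(\pi_m\pm h,\pi_{m'}\mp h)$ preserves all constraints, which contradicts extremality. ∎

The next lemma is the main step. It is in the spirit of Vitushkin and Henkin (1967), who studied linear superpositions in the uniform norm on planar domains. Here the domain is an arbitrary measurable set, and the tangent directions of the two families of level sets need not be jointly integrable.

**Lemma 2.** *Let $U\subseteq\mathbb R^d$ be open and $k<d$. Let $\alpha,\beta:U\to\mathbb R^k$ and $\rho^0,\dots,\rho^J:U\to\mathbb R$ be real-analytic. Then $(\alpha,\beta)$ spans no Borel set $E\subseteq U$ of positive measure.*

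*Proof.* Suppose it spans $E$. We shrink $E$ several times, keeping its measure positive.

**Step 1: two vector fields.** Outside a null set, $\alpha$ and $\beta$ have locally constant rank less than $d$. After localizing, there are nowhere vanishing analytic vector fields $X$ and $Y$ such that $\alpha$ is constant along $X$ and $\beta$ is constant along $Y$.

Outside another null set, the span of $X$, $Y$ and their iterated brackets has locally constant dimension $r\ge1$. By the theorems of Frobenius and Fubini, some local integral manifold meets $E$ in positive $r$-dimensional measure. Restrict all data to this manifold and identify it with an open subset of $\mathbb R^r$. Now $X$, $Y$ and their brackets span $\mathbb R^r$ everywhere.

Choose $z_0$ such that each of its neighborhoods meets $E$ in positive measure. Choose $\xi\in\mathbb R^r$ such that $\xi\cdot X$ and $\xi\cdot Y$ do not vanish near $z_0$. For small $\varepsilon>0$, take the flow box
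$$\{e^{\tau X}x:\ x\in\Delta,\ |\tau|\le\varepsilon/2\},$$
where $e^{\tau X}$ is the flow and $\Delta$ is a small compact transversal through $z_0$. Call its arcs $x=\text{const}$ the *$X$-leaves*, and measure length on them by $\tau$. Define $Y$-leaves in the same way.

Shrink $E$ into a small ball inside both boxes. For $z\in E$ and $\tau\in[-\varepsilon,\varepsilon]^{2r}$, put
$$\Phi_z(\tau)=e^{\tau_{2r}Y}e^{\tau_{2r-1}X}\cdots e^{\tau_2Y}e^{\tau_1X}z.$$

The map $\Phi_z$ has rank $r$ somewhere, by the argument of Krener (1974). Indeed, suppose that a composition of $l<r$ flows parametrizes an $l$-dimensional manifold. Then $X$ or $Y$ fails to be tangent to it at some point, since otherwise all brackets would be tangent. Appending that flow raises the rank. Every composition of $r$ flows arises from $\Phi_z$ by setting some times to zero.

By analyticity, $\Phi_z$ has rank $r$ almost everywhere. It therefore carries Lebesgue measure to a measure with a density $\kappa(z,\cdot)$, which we take jointly measurable. The maps $z\mapsto\Phi_z(\tau)$ are diffeomorphisms with Jacobians bounded away from zero. Hence
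$$\int_E\kappa(z,z')\,dz\le C\quad\text{for almost every }z'.\tag{3}$$

**Step 2: a regular subset.** By Egorov's theorem, shrink $E$ so that each of the countably many sequences (2) converges uniformly on $E$, and so that
$$\sup_{z\in E}\int\kappa(z,z')\mathbf 1_{\{\kappa(z,z')>N\}}\,dz'\longrightarrow0\quad\text{as }N\to\infty.\tag{4}$$

Choose $\delta>0$ so small that deleting length at most $\delta$ from each $X$-leaf and each $Y$-leaf removes volume less than $|E|/3$. Call a leaf *$\eta$-good* if every linear combination $v$ of the weights satisfies, on that leaf,
$$\big|\{\tau:|v(\tau)|<\eta\max|v|\}\big|\le\delta/2.$$
This is a closed condition on the leaf. Every leaf is $\eta$-good for small $\eta$, because on it the combinations with $\max|v|=1$ form a compact set of analytic functions with null zero sets.

Choose $\eta>0$ so that the leaves that are not $\eta$-good cover less than a third of $E$, and delete them. Then alternately delete all $X$-leaves and all $Y$-leaves that meet the remaining set in length less than $\delta$. Let $F$ be what survives countably many rounds. Each leaf is charged at most once, so $|F|\ge|E|/3$.

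Every leaf that meets $F$ is $\eta$-good and meets $F$ in length at least $\delta$. On such a leaf, every combination $v$ satisfies
$$\int_{\text{leaf}\,\cap F}v^2\,d\tau\ge\tfrac12\delta\eta^2\max|v|^2.\tag{5}$$

**Step 3: compactness.** Let $M\subseteq L^2(F)$ consist of the functions that agree, on almost every $X$-leaf, with a linear combination of the weights. Define $M'$ using $Y$-leaves. These are closed subspaces. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto them.

The projection $\Pi$ acts leaf by leaf. In flow-box coordinates, volume has a density bounded above and away from zero. By (5), Gram–Schmidt orthonormalization of the weights thus gives a measurable, uniformly bounded basis on each leaf. Hence
$$\Pi u(z)=\int_{-\varepsilon}^{\varepsilon}c(z,\tau)\,u(e^{\tau X}z)\,d\tau\tag{6}$$
for a bounded measurable $c$, where $u$ is extended by zero. The same holds for $\Pi'$ and $Y$.

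It follows that $(\Pi\Pi')^r$ has an integral kernel bounded in modulus by a constant times $\kappa$. Its part on $\{\kappa\le N\}$ is Hilbert–Schmidt. By (3), (4) and Schur's test, the operator norm of the remainder tends to zero. Thus $(\Pi\Pi')^r$ is compact.

The positive operator $\Pi\Pi'\Pi=(\Pi'\Pi)^*(\Pi'\Pi)$ has $r$-th power $(\Pi\Pi')^r\Pi$, so it is compact too. Therefore $\Pi'\Pi$ and $\Pi\Pi'$ are compact.

**Step 4: contradiction.** Define $R:M\oplus M'\to L^2(F)$ by $R(u,u')=u+u'$, so that $R^*h=(\Pi h,\Pi'h)$. By Step 3, $R^*R$ is the identity plus a compact operator. Hence $R$ has closed range.

The range contains the functions (2). By uniform convergence it contains the restrictions of all polynomials in the original coordinates, which are dense in $L^2(F)$. So $R$ is onto, and there is $c_0>0$ with
$$\|\Pi h\|^2+\|\Pi'h\|^2\ge c_0\|h\|^2\quad\text{for all }h\in L^2(F).$$
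This inequality extends to complex $h$. Take $h_N(z)=\exp(\mathrm iN\xi\cdot z)$, so that $\|h_N\|^2=|F|$. The phase $\xi\cdot z$ has nonzero derivative along every leaf. By (6), the Riemann–Lebesgue lemma and dominated convergence, $\Pi h_N\to0$ and $\Pi'h_N\to0$ in $L^2(F)$. This is a contradiction. ∎

### 6.2 Proofs of Theorem 1 and the first part of Theorem 3

*Proof of the first part of Theorem 3.* Fix a player. Let $T'$ be a Borel set of full measure on which her strategy is concentrated on best responses and the stated alternative holds. Her strategy is purely atomic on $T'$.

Let $s$, $E$ and distinct selections $\alpha,\beta$ be as in Lemma 1. Then $d>k$, and $B^g(s,z)$ is finite for $z\in E$. Shrink $E$ into a compact box in $Z$. Over this box, the graph of $B^g(s,\cdot)$ is definable. By (C), a cell that meets a finite fiber has $e=0$, so it is the graph of an analytic map.

Shrink $E$ so that the graph of $\alpha$ lies in one cell and the graph of $\beta$ lies in one cell. The bases of these cells have positive measure, so they are open. Thus $\alpha$ and $\beta$ are restrictions of analytic maps on an open set. By Lemma 2 they do not span $E$. Lemma 1, applied to each player, gives the purification. ∎

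*Proof of Theorem 1.* By (E), there is an equilibrium $g$. For each player, let $S^0$ be the Borel set of those $s$ for which $V^g(s,z,\cdot)$ is constant for every $z$.

If $s\notin S^0$, then $V^g(s,\cdot,a)-V^g(s,\cdot,a')$ is a nonzero analytic function for some $a,a'$. Since $Z$ is connected, $V^g(s,z,\cdot)$ is nonconstant for almost every $z$. A nonconstant analytic function on a compact interval has finitely many maximizers. If $S^0$ is null for every player, Theorem 3 applies.

Now let $J=1$. Work with the measure $\rho^1\lambda$ on $S^0\times Z$. Let $\omega(s,z)$ be the conditional distribution function of the first coordinate of $z$ given $s$, evaluated at that coordinate. It is uniform conditional on $s$. On $S^0\times Z$, replace the strategy by the $\omega$-quantile of the conditional distribution of the action given $s$.

This preserves $\mu^1$, and hence all interim payoffs almost everywhere. All actions are optimal on $S^0\times Z$, so doing this for every player gives an equilibrium. Theorem 3 applies to it. ∎

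### 6.3 A Nikodym set of polynomials

The next lemma is a form of the classical Venetian blind construction; see Davies (1952) and Falconer (1986).

**Lemma 3.** *Let $\mathcal G$ be a family of functions on $[0,1]$ with uniformly bounded first and second derivatives. Let $x_0\in(0,1)$, $m_0\in\mathbb R$ and $\eta,\varepsilon>0$. There is an open set $K\subset(x_0-\varepsilon,x_0+\varepsilon)\times\mathbb R$ such that, for $\gamma\in\mathcal G$:*

1. *if $|\gamma'(x_0)-m_0|\le\eta$, the graph of $\gamma$ meets $K$;*
2. *if $|\gamma'(x_0)-m_0|\ge2\eta$, the constants $c$ for which the graph of $\gamma+c$ meets $K$ lie in a periodic set of period less than $1$ and density less than $\varepsilon$.*

*Proof.* The period will be arbitrarily small, so we may change coordinates affinely to get $x_0=m_0=0$ and $\eta=1$. Let $R>2$ bound the slopes. For $L\subset\mathbb R^2$, let $\mathrm{sh}_m(L)=\{y-mx:(x,y)\in L\}$ be its shadow, and let $L^\omega$ be its open $\omega$-neighborhood.

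List affine functions $\ell_0,\dots,\ell_p$ of $m$ as follows. Start with $\ell_0=1$. Next list $(\sigma-m)/(\sigma-1)$ as $\sigma$ descends a fine grid from $R$ to $2$. Then list $3(\sigma+m)/(\sigma-1)$ along the same grid. On $[-1,1]$ we have $0<\ell_0\le\dots\le\ell_p$. If the grid is fine enough, each $m$ with $2\le|m|\le R$ has $|\ell_i(m)|<\varepsilon/2$ for some $i$. Write $\ell_i(m)=v_i-mu_i$.

We build sets $L_i$, each a union of $N_i$ segments with displacement vector $(u_i,v_i)/N_i$. Let $L_0=\{0\}\times[0,1]$ and $N_0=1$. To obtain $L_{i+1}$, cut each segment of $L_i$ into $N_{i+1}/N_i$ equal parts. Replace each part by the segment with the same midpoint and displacement $(u_{i+1},v_{i+1})/N_{i+1}$. For $|m|\le1$, the new shadow contains the old one. For $|m|\le R$,
$$|\mathrm{sh}_m(L_i^\omega)|\le|\ell_i(m)|+2N_i\omega(1+R).$$
Choose successively $N_i$ large and $\omega_i$ small, so that the last term is below $\varepsilon/2$ and the sets $L_i^{\omega_i}$ decrease. Then $L=L_p$ and $\omega=\omega_p$ satisfy
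$$\mathrm{sh}_m(L)\supseteq[0,1]\quad(|m|\le1),\qquad|\mathrm{sh}_m(L^\omega)|<\varepsilon\quad(2\le|m|\le R).$$

For small $h>0$, put $K=\bigcup_{l\in\mathbb Z}h\big((0,l)+L^{\omega/2}\big)$. Over the horizontal extent of $K$, each $\gamma$ differs from its tangent at $0$ by $O(h^2)$, which is less than $h\omega/2$.

In case 1 the tangent meets some $h((0,l)+L)$, so the graph meets $K$. In case 2, if the graph of $\gamma+c$ meets $K$, then $\gamma(0)+c\in h\big(\mathbb Z+\mathrm{sh}_{\gamma'(0)}(L^\omega)\big)$. ∎

Let $T=(0,1)^d$ and $p_t(x)=t_1+t_2x+\dots+t_dx^{d-1}$.

**Lemma 4.** *There are a Borel set $N\subseteq T$ with $|N|=1$ and a Borel map $x:N\to(0,1)$ such that*
$$p_{t'}(x(t))\ne p_t(x(t))\quad\text{for all distinct }t,t'\in N.$$

For $d=2$ this is a form of Nikodym's (1927) theorem. Falconer (1986) constructed such sets for hyperplanes with unrestricted normals. Chang, McDonald and Taylor (2023) and Chang et al. (2026) treat related problems for plane curves. We need hyperplanes in $\mathbb R^d$ whose normals lie on a single curve, and obtain them by induction on the order of contact.

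*Proof.* For $1\le r\le d$, let
$$H_r(t,x)=\{t'\in\bar T:\ p_{t'}^{(l)}(x)=p_t^{(l)}(x)\text{ for }0\le l<r\}.$$
Fix an open cube $Q\subseteq T$ and an open interval $I\subseteq(0,1)$. We prove the following by downward induction on $r$.

$(\mathrm P_r)$ *For every $\varepsilon>0$ there is an open set $G$ with $|G|<\varepsilon$ such that each $t\in Q$ has some $x\in I$ with $H_r(t,x)\subseteq Q\cup G$.*

Since $H_d(t,x)=\{t\}$, $(\mathrm P_d)$ holds. Let $G$ satisfy $(\mathrm P_{r+1})$ with $|G|<\varepsilon/2$. Take $t^0\in Q$ and a corresponding point $x_0\in I$. By compactness, there is $\eta>0$ such that
$$D'=\{t\in\bar T:\ |p_t^{(l)}(x_0)-p_{t^0}^{(l)}(x_0)|\le2\eta\text{ for }0\le l\le r\}\subseteq Q\cup G.$$
Define $D$ in the same way, with $<\eta$ in place of $\le2\eta$. Countably many such sets $D$ cover $Q$.

For each of them, apply Lemma 3 to the functions $p_t^{(r-1)}$, $t\in\bar T$, with $m_0=p_{t^0}^{(r)}(x_0)$ and a small $\varepsilon_D$. We require that $(x_0-\varepsilon_D,x_0+\varepsilon_D)\subseteq I$, and that every $p_t^{(l)}$ varies by at most $\eta/2$ on this interval.

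Let $G_D$ be the set of $t'\in\bar T$ such that $|p_{t'}^{(r)}(x_0)-m_0|\ge2\eta$ and the graph of $p_{t'}^{(r-1)}$ meets $K$. Changing $t'_r$ only adds a constant to $p_{t'}^{(r-1)}$. Fubini's theorem therefore gives $|G_D|\le2\varepsilon_D$.

For $t\in D$, choose $x$ with $(x,p_t^{(r-1)}(x))\in K$. Let $t'\in H_r(t,x)$. Then the graph of $p_{t'}^{(r-1)}$ meets $K$, and
$$|p_{t'}^{(l)}(x_0)-p_{t^0}^{(l)}(x_0)|\le\eta/2+\eta/2+\eta\qquad(l<r).$$
According to the value of its $r$-th derivative at $x_0$, the point $t'$ lies in $D'$ or in $G_D$. Take $\sum_D2\varepsilon_D<\varepsilon/2$ and enlarge $G\cup\bigcup_DG_D$ slightly to an open set. This proves $(\mathrm P_r)$.

We now iterate $(\mathrm P_1)$, starting from $Q=T$ and $I=(0,1)$. Given $(Q,I)$, take a set $G_Q$ from $(\mathrm P_1)$. Since $\bar T\setminus(Q\cup G_Q)$ is compact, the condition
$$H_1(t,x)\subseteq Q\cup G_Q\tag{7}$$
is open in $(t,x)$. Up to a null set, $Q$ is therefore a countable disjoint union of open dyadic cubes $Q'$, each with an open interval $I'$, such that $\bar I'\subset I$ and (7) holds on $Q'\times\bar I'$. We take $Q'$ and $I'$ of at most half the diameter of $Q$ and $I$. Repeat with each $(Q',I')$, arranging that $\sum_Q|G_Q|<\infty$ over all generations.

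Let $N$ consist of the points that lie in a cube of every generation and in only finitely many $G_Q$. By the Borel–Cantelli lemma, $|N|=1$. For $t\in N$, let $x(t)$ be the point common to the nested intervals attached to the cubes containing $t$.

Suppose $t'\ne t$ and $t'\in H_1(t,x(t))$. By (7), $t'\in G_Q$ for every sufficiently small cube $Q$ of the construction that contains $t$. So $t'\notin N$. ∎

### 6.4 Proofs of Claim 1, Theorem 2, Proposition 1 and the second part of Theorem 3

In this section types are independent and uniform. We write $t$ and $a$ for player 1's type and action, with subscripts denoting coordinates. The first coordinate of player 2's action is $b\in[-1,1]$. Any further players have zero payoffs.

**An obstruction.** Let $\alpha$ be a Borel injection on a set $E$ of positive measure. Suppose that a strategy $g^0$ plays $\alpha(t)$ with probability $1/2$ at each $t\in E$. Suppose also that, almost surely under both $g^0$ and a pure strategy $f$, an action $\alpha(t)$ is played only by type $t$.

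Then $f$ and $g^0$ have different action distributions. To see this, put $D=\{t\in E:f(t)=\alpha(t)\}$. Equality of the distributions on $\alpha(D)$ would give $|D|=|D|/2$, while equality on $\alpha(E)$ would give $|D|=|E|/2$.

*Proof of Claim 1.* Player 1 guarantees zero by mixing equally between $\pm\sqrt t$, and player 2 guarantees zero by $b=0$. The payoffs sum to $-(a^2-t)^2$. So in equilibrium both players get zero and $a^2=t$ almost surely.

The odd function $b\mapsto\mathbf E\sin(ab)$ then has maximum zero, so it vanishes. All odd moments of $a$ are zero, and its distribution is that of the equal mixture. The obstruction, with $\alpha(t)=\sqrt t$, excludes a pure strategy. ∎

**Forcing moments.** We use a moment series of the kind found in constructions of games with prescribed solutions (Glicksberg and Gross, 1953). Let $P(t,a)\ge0$ be continuous, and let $g^0$ be a strategy under which $P=0$ almost surely. Given polynomials $\phi_1,\phi_2,\dots$ in $(t,a)$, set
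$$W(t,a,b)=\sum_{m\ge1}\varepsilon_mb^{2m-1}\big(\phi_m(t,a)-\mathbf E_{g^0}\phi_m\big),\qquad u_1=-P-W,\qquad u_2=W.$$
If $\varepsilon_m>0$ decreases fast enough, $W$ is entire. The profile in which player 1 uses $g^0$ and $b=0$ is an equilibrium.

Each of the two players can guarantee zero, and $u_1+u_2=-P$. So in any equilibrium $g$ both get zero. The odd function $b\mapsto\mathbf E_{g_1}W(t,a,b)$ has maximum zero and hence vanishes. Thus every equilibrium satisfies
$$P=0\text{ almost surely},\qquad\mathbf E_{g_1}\phi_m=\mathbf E_{g^0}\phi_m\text{ for all }m.\tag{8}$$

Unless stated otherwise, the $\phi_m$ are all the monomials in $a$. The game then has private values, and (8) forces the action distribution of $g^0$.

*Proof of Theorem 2.* Sufficiency is Theorem 1 with $J=1$. For necessity, relabel so that player 1 violates the condition. If $k_1=d_1=1$, use Example 1.

If $k_1\ge2$, apply Lemma 4 with $d=d_1$. Let $A_1=[-1,1]\times[0,d_1]\times[-1,1]^{k_1-2}$ and
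$$P(t,a)=\big(a_2-p_t(a_1^2)\big)^2,\qquad\alpha^\pm(t)=\big(\pm\sqrt{x(t)},\ p_t(x(t)),\ 0,\dots,0\big).$$
Let $g^0$ mix equally between $\alpha^+$ and $\alpha^-$. By Lemma 4 these maps are injective on $N$, so their ranges are Borel. The ranges are disjoint.

Let $f$ be a pure equilibrium strategy of player 1. By (8), for almost every $t'\in N$ we have $P(t',f(t'))=0$ and $f(t')=\alpha^\pm(t)$ for some $t\in N$. Hence $p_{t'}(x(t))=p_t(x(t))$, and Lemma 4 gives $t=t'$. The obstruction, with $\alpha=\alpha^+$, now contradicts (8). ∎

*Proof of the second part of Theorem 3.* Let $A_1=[-1,1]^{k_1}$ and
$$P=(a_1^2-t_1)^2+\sum_{2\le l\le d_1}(a_l-t_l)^2+\sum_{l>d_1}a_l^2.$$
Let $g^0$ mix equally between the two zeros of $P(t,\cdot)$. These are exactly the best responses to $b=0$, and each of them determines $t$. By (8) and the obstruction, there is no pure-strategy equilibrium. ∎

*Proof of Proposition 1.* Write $d=d_1=d_2$, and let both action sets be $[-1,1]$.

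1. By Lusin's theorem applied to a Borel injection, there are a compact $E\subset T$ with $|E|>0$ and a continuous injection $h:E\to[1/2,1]$. Every closed set is the zero set of a nonnegative $C^\infty$ function. Let $P$ be such a function for $\{(t,\pm h(t)):t\in E\}\cup(\mathbb R^d\times\{0\})$. Let $g^0$ mix equally between $\pm h$ on $E$ and play $0$ elsewhere. Apply (8) and the obstruction.

2. Write $t'$ for player 2's type, and let
$$u_1=-(a^2-1)^2-ab\,e^{t\cdot t'},\qquad u_2=-(b^2-1)^2+ab\,e^{t\cdot t'}.$$
The game is analytic, and the quartic terms prevent complete indifference. Each player guarantees zero by mixing equally between $\pm1$. In a pure equilibrium both therefore get zero, and player 1's strategy has $|f|=1$ almost everywhere. Player 2 can obtain $\int|\int f(t)e^{t\cdot t'}dt|\,dt'$, so the inner integral vanishes identically. All moments of $f$ are then zero, so $f=0$ almost everywhere. This is a contradiction.

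3. Let $P=0$, let $h:T\to(0,1]$ be a Borel injection, and let $g^0$ mix equally between $\pm h$. Let the $\phi_m$ be the products of powers of $a$ with $1,t_1,\dots,t_d,|t|^2$. For rapidly decreasing $\varepsilon_m$, the game is analytic and decomposable with $J=d+2$. By (8), a pure equilibrium strategy $f$ has the same action distribution as $g^0$ under each of these weights. In particular $|f|\in h(T)$ almost everywhere. Expanding the square gives $\int|t-h^{-1}(|f(t)|)|^2dt=0$. So $f\in\{h,-h\}$ almost everywhere, and the obstruction applies. ∎

### 6.5 Proofs of Theorem 4 and Claim 2

The grid argument at the end of the next proof is related to purification with prescribed marginals (Gutmann, Kemperman, Reeds and Shepp, 1991; Chen, He, Li and Sun, 2019).

*Proof of Theorem 4.* Fix a player and $s$. Let $\sigma(a)$ be $a$ plus the variation of $y$ up to $a$. Then $\sigma$ is strictly increasing, and $y=\hat y\circ\sigma$ for a Lipschitz map $\hat y:\mathbb R\to\mathbb R^L$.

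The function $z\mapsto\sup_ay(a)\cdot\theta(z)$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, all best responses give the same value and the same gradient in $z$. So for distinct best responses $a,a'$ at such a point, the pair $(y(a)-y(a'),z)$ belongs to
$$\Sigma=\{(c,z):\ c\ne0,\ c\cdot\theta(z)=0,\ \nabla(c\cdot\theta)(z)=0\}.$$

Apply (C) to $\Sigma$ over countably many compact boxes covering $Z$. By nondegeneracy, every cell has $e\le d-2$. Analytic maps on submanifolds are locally Lipschitz, and Lipschitz maps extend to the whole space. We obtain countably many Lipschitz maps $\Phi_m:\mathbb R^L\times\mathbb R^{d-2}\to\mathbb R^d$ such that each $(c,z)\in\Sigma$ has $z=\Phi_m(c,u)$ for some $m$ and $u$.

Define Lipschitz maps from $\mathbb R^d$ to $\mathbb R^d$ by
$$\Psi_m(x,x',u)=\Phi_m\big(\hat y(x)-\hat y(x'),u\big).$$
For almost every $z$, any distinct best responses $a,a'$ satisfy
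$$z=\Psi_m(\sigma(a),\sigma(a'),u)\quad\text{for some }m,u.\tag{9}$$
By the area formula, almost every $z$ has countably many preimages under each $\Psi_m$. So $B^g(s,z)$ is countable for almost every $z$, and the player's strategy is purely atomic almost everywhere.

Let $\alpha,\beta$ be Borel selections of distinct best responses on a set $E$ with $|E|>0$. The set
$$\Lambda=\{(\sigma(\alpha(z)),\sigma(\beta(z))):z\in E\}$$
is a Borel image of $E$, so it is Lebesgue measurable. It has positive planar measure. Otherwise (9) would put almost all of $E$ in the null set $\bigcup_m\Psi_m(\Lambda\times\mathbb R^{d-2})$.

By the density theorem, $\Lambda$ contains an $N\times N$ product grid for every $N$. Choose a preimage in $E$ of each grid point. On these $N^2$ points, $\alpha$ and $\beta$ each take $N$ values. The functions (2) thus restrict to a space of dimension at most $2(J+1)N$, whereas polynomials restrict to a space of dimension $N^2$. Taking $N>2(J+1)$ shows that $(\alpha,\beta)$ does not span $E$. Lemma 1 completes the proof. ∎

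*Proof of Claim 2.* **Purification.** The auction is decomposable with $\rho_i^j=q_i^j$. Let $G_j(a)$ be bidder $i$'s probability of winning with bid $a$ in state $j$. It is nondecreasing in $a$. Her interim payoff is $y(a)\cdot\theta_i(z)$, where
$$y(a)=\big(\tau^1G_1(a),\dots,\tau^JG_J(a),-a\big).$$
Theorem 4 therefore applies to every equilibrium.

**Existence.** We use the standard discretization argument. By (E), there is an equilibrium $g^N$ when bids are restricted to multiples of $1/N$. No bid above $\bar v$ is used. Along a subsequence, each bidder's joint distribution of type and bid converges weakly to that of a strategy $g_i$. Since the type marginals and the density $q$ are fixed, the distributions of $(t,a)$ under the prior converge too.

Suppose that ties for the highest bid have positive probability under $g$. By conditional independence, they occur at some fixed bid $b\le\bar v$ with probability $2c>0$. Fix a small $\eta>0$. For large $N$, with probability at least $c$ under $g^N$, all bids are below $b+\eta$ and at least two exceed $b-\eta$.

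Some bidder is then among the latter and loses, on an event of probability at least $c/n$. Let her raise all her bids in $(b-\eta,b+\eta)$ to the first grid point at or above $b+\eta$. She gains at least $\underline vc/n$ and pays at most $2\eta+1/N$ more. For small $\eta$ and large $N$ this contradicts equilibrium. So ties for the highest bid are null under $g$, and the equilibrium payoffs converge to those of $g$.

Any pure deviation can be replaced, at arbitrarily small loss, by one taking finitely many values that are not atoms of the opponents' bids under $g$. To do so, replace bids above $\bar v$ by zero and then round up. When this deviation is rounded to the grid, its payoff against $g^N_{-i}$ converges to its payoff against $g_{-i}$. Hence $g$ is an equilibrium, and its purification is a pure-strategy equilibrium.

**Genericity.** Put $M=J+2$. Let $H$ be the space of $J$-tuples of polynomials of degree at most $2M$ with integral zero over $Z_i$. Consider $h\in H$ small enough that the densities $q_i^j+h^j$ are positive.

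Suppose nondegeneracy fails for these densities. Then for some $c=(c_0,\dots,c_J)\ne0$, the function
$$w=\sum_{j=1}^J(c_jv+c_0\tau^j)(q_i^j+h^j)$$
vanishes with its gradient on a hypersurface. This hypersurface is somewhere transversal to a coordinate direction $\partial$. It therefore meets $M$ distinct rational lines parallel to that direction, at points $z^1,\dots,z^M$.

At each $z^m$, some coefficient $c_jv+c_0\tau^j$ is nonzero. Otherwise $c_0\ne0$ and
$$w=c_0\big(1-v/v(z^m)\big)\sum_j\tau^j(q_i^j+h^j),$$
whose gradient at $z^m$ is not zero.

Polynomials of degree at most $2M$ with integral zero can take arbitrary values and gradients at $M$ distinct points. Indeed, Hermite interpolation needs degree at most $2M-1$, and a multiple of $\prod_m|z-z^m|^2$ corrects the integral.

Fix the lines, and work on the open set of $(h,c,z^1,\dots,z^M)$ where each $z^m$ lies on its line and has a nonzero coefficient. There the $2M$ equations $w(z^m)=\partial w(z^m)=0$ have independent differentials in $h$. Their solutions form a manifold of dimension
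$$\dim H+(J+1)+M-2M=\dim H-1,$$
whose projection to $H$ is null. There are only countably many choices of lines, so the exceptional $h$ form a null set. ∎
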